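# A Short Proof of the Iteration Bounds of a Parameterized Logarithmic Kernel Function for Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the complexity theorem of Zerari, Benterki and Yassine for their kernel-based interior-point algorithm for semidefinite optimization (SDO). The algorithm, its strictly feasible and approximately centered start, and its default step size are unchanged. We obtain their explicit inner iteration bound for all kernel parameters $p,q\ge1$, with a smaller constant. Their parameter choices then give $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations for large-update and $O(\sqrt n\log\frac n\varepsilon)$ iterations for small-update methods. The proof compares a primal-dual step with a gradient step on the eigenvalues, using one tangent-line inequality in a Schur basis. It needs no matrix exponential convexity, no derivatives of matrix functions and no inverse functions of the kernel.

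**Key words:** *semidefinite optimization, kernel function, primal-dual interior-point method, Schur triangularization, complexity bound*

**Mathematics Subject Classification:** *90C22, 90C51*

## 1 Introduction

Interior-point methods (IPMs) are a standard tool for semidefinite optimization (SDO). The work that began with Karmarkar [6] for linear optimization (LO) was carried over to conic problems by Nesterov and Nemirovski [9] and by Nesterov and Todd [10]. For the logarithmic barrier, the classical analysis gives $O(\sqrt n\log\frac n\varepsilon)$ iterations with small updates of the barrier parameter, but $O(n\log\frac n\varepsilon)$ with large updates.

Peng, Roos and Terlaky [11] lowered the second bound to $O(\sqrt n\log n\log\frac n\varepsilon)$ by means of self-regular kernel functions. Bai, El Ghami and Roos [1] simplified the analysis for LO. Wang, Bai and Roos [12] and El Ghami, Bai and Roos [4] transferred the simplified scheme to SDO. Zerari, Benterki and Yassine [13] applied it to a two-parameter kernel with a logarithmic term and reached the same bounds.

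This scheme is the simplest earlier route to the theorem of [13] that we know. It rests on three substantial results, all imported in [13]:

- a matrix form of exponential convexity;
- a bound on the second derivative of a trace function along a noncommuting direction;
- an extremal inequality for the effect of a barrier update.

The proof given here needs none of them. We write the scaled primal and dual matrices after a step as $M+E$ and $M-E$. The midpoint $M$ commutes with the current scaled iterate, so scalar calculus controls it. A tangent-line inequality shows that $E$ costs at most a multiple of $\|E\|^2$ (Lemma 5.2). The barrier update is treated one eigenvalue at a time.

Several ingredients are borrowed. The splitting into a half sum and a half difference is familiar from the analysis of full Nesterov–Todd steps; see de Klerk [3]. Reading eigenvalues off a Schur basis is the classical way to compare them with those of the symmetric part of a matrix, as in Ky Fan's majorization theorem (see [2]). Monteiro [8] and Li and Terlaky [7] use such comparisons in SDO. The scalar bounds in Lemma 4.1(i)–(ii), the step size and the form of the estimates in Lemmas 5.1 and 5.3 come from [1, 13], and the final counting argument from [11]; all are proved below. Our contribution is Lemma 5.2 with its use in Lemma 5.3, and the direct proof of Lemma 5.1. We have not found these arguments in the literature on kernel functions.

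Section 2 fixes notation, and Section 3 describes the algorithm. Section 4 collects scalar facts about the kernel. Section 5 proves the iteration bounds. Section 6 compares the proof with the earlier one, and Section 7 concludes.

## 2 Notations and Preliminaries

### 2.1 Notations

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices and $\succeq,\succ$ for the Löwner order. We put $A\bullet B=Tr(AB^T)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Thus $A\succeq-\|A\|I$ for $A\in\mathbb S^n$. Logarithms are natural.

Apart from the spectral theorem, we use one result of matrix theory, Schur's triangularization theorem [5, Theorem 2.3.1]: *a real square matrix with real eigenvalues is upper triangular in some real orthonormal basis.* Its eigenvalues are then the diagonal entries.

### 2.2 Preliminaries

Let $C,A_1,\dots,A_m\in\mathbb S^n$, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. The primal and dual problems are

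$$\min\{C\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},\tag{P}$$

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{D}$$

A feasible triple $(X,y,S)$ is strictly feasible if $X,S\succ0$. For such a triple, the Nesterov–Todd scaling [10] is $D=P^{1/2}$, where $P=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$. Since $PSP=X$, for $\mu>0$ we may define

$$V=\frac1{\sqrt\mu}D^{-1}XD^{-1}=\frac1{\sqrt\mu}DSD\succ0 .$$

The matrix $V^2$ is similar to $XS/\mu$. In particular, the central path equation $XS=\mu I$ reads $V=I$.

## 3 Generic Primal-Dual Algorithm for SDO

A kernel function is a twice differentiable function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to infinity at $0$ and at $\infty$. The matrices $\psi(V)$ and $\psi'(V)$ are defined through the spectral decomposition of $V$. Proximity to the central path is measured by

$$\Psi(V)=Tr\,\psi(V)=\sum_{i=1}^n\psi(\lambda_i(V))\ge0 .$$

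With $\overline A_i=DA_iD/\sqrt\mu$, the scaled search direction solves

$$\overline A_i\bullet D_X=0\ \ (1\le i\le m),\qquad \sum_{i=1}^m\Delta y_i\overline A_i+D_S=0,\qquad D_X+D_S=-\psi'(V).\tag{3.1}$$

So $D_S$ and $D_X$ are the orthogonal projections of $-\psi'(V)$ onto the span of the $\overline A_i$ and onto its orthogonal complement in $\mathbb S^n$. The solution is therefore unique, and $D_X\bullet D_S=0$.

A step of size $\alpha$ produces $y_+=y+\alpha\Delta y$ and

$$X_+=\sqrt\mu\,D(V+\alpha D_X)D,\qquad S_+=\sqrt\mu\,D^{-1}(V+\alpha D_S)D^{-1}.\tag{3.2}$$

By (3.1), the linear constraints are preserved. If $V+\alpha D_X$ and $V+\alpha D_S$ are positive definite, the new triple is strictly feasible, and its scaled matrix $V_+$ satisfies

$$V_+^2\ \text{ is similar to }\ (V+\alpha D_X)(V+\alpha D_S).\tag{3.3}$$

**Primal-Dual Algorithm for SDO**

```
Input: τ ≥ 1, ε > 0, 0 < θ < 1, μ = 1,
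       and a strictly feasible (X, y, S) with Ψ(V) ≤ τ.
while nμ > ε do                        (outer iteration)
    μ := (1 − θ)μ
    while Ψ(V) > τ do                  (inner iteration)
        solve (3.1)
        take the step (3.2) with the default step size (5.2)
    end
end
```

## 4 The Kernel Function and its Properties

Fix $p,q\ge1$ and put $r=pq$. The kernel function of [13] is

$$\psi(t)=\frac{p(t^2-1)}2+\frac{p\,(t^{1-r}-1)}{(r-1)(q+1)}-\frac{pq}{q+1}\log t,\qquad t>0.\tag{4.1}$$

For $p=q=1$, the middle term is read as its limit $-\frac12\log t$. Differentiation gives

$$\frac{\psi'(t)}t=p-\frac p{q+1}\big(t^{-r-1}+qt^{-2}\big),\qquad \psi''(t)=p+\frac p{q+1}\big(rt^{-r-1}+qt^{-2}\big).\tag{4.2}$$

By inspection,

$$\psi''\text{ is decreasing},\qquad \psi''\ge p,\qquad \frac{\psi'(t)}t\text{ is increasing},\qquad -\frac{\psi'(t)}t\le\psi''(t).\tag{4.3}$$

**Lemma 4.1.** *The function (4.1) satisfies*

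*(i)* $\frac p2(t-1)^2\le\psi(t)\le\frac1{2p}\psi'(t)^2$ *for* $t>0$;

*(ii)* $\psi(t)\le\frac p2(t^2-1)$ *and* $\psi(t)\le\frac12\psi''(1)(t-1)^2$ *for* $t\ge1$;

*(iii)* $\psi(s)+\frac{\psi'(s)}{2s}(t^2-s^2)\le\psi(t)$ *for* $s,t>0$.

*Proof.* For (i), use $\psi''\ge p$ in Taylor's formula. Expansion at $1$ gives the lower bound. Expansion at $t$ gives

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac p2(1-t)^2\ge\psi(t)-\tfrac1{2p}\psi'(t)^2 .$$

For (ii), integrate $\psi'(t)\le pt$ once, and $\psi''(t)\le\psi''(1)$ twice, starting from $1$.

For (iii), the function $z\mapsto\psi(\sqrt z)$ has an increasing derivative by (4.3). It therefore lies above its tangent at $z=s^2$. □

Put $\delta=\frac12\|\psi'(V)\|$. Lemma 4.1(i) and the orthogonality of $D_X$ and $D_S$ give

$$\delta^2\ge\tfrac p2\Psi(V),\qquad \|D_X-D_S\|=2\delta,\qquad \|D_X\|,\|D_S\|\le2\delta.\tag{4.4}$$

## 5 Complexity Analysis

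We first bound the growth of $\Psi$ in a $\mu$-update, which multiplies $V$ by $\beta=1/\sqrt{1-\theta}$. Define

$$\Psi_0=\frac{np\theta+2\tau+2\sqrt{2\tau np}}{2(1-\theta)},\qquad \Psi_1=\frac{\psi''(1)}{2(1-\theta)}\Big(\theta\sqrt n+\sqrt{2\tau/p}\Big)^2.\tag{5.1}$$

**Lemma 5.1.** *If $\Psi(V)\le\tau$, then $\Psi(\beta V)\le\min\{\Psi_0,\Psi_1\}$.*

*Proof.* For an eigenvalue $t$ of $V$, put $d=\sqrt{2\psi(t)/p}$ and $w=\beta(1+d)$. Lemma 4.1(i) gives $t\le\beta t\le w$ and

$$\psi(t)=\tfrac p2d^2\le\tfrac p2(w-1)^2\le\psi(w).$$

Hence $\psi(\beta t)\le\psi(w)$, by convexity of $\psi$ on $[t,w]$. Since $1-\sqrt{1-\theta}\le\theta$, we also have $w-1\le\beta(d+\theta)$. Lemma 4.1(ii) now yields

$$\psi(\beta t)\le\frac{p\,(d^2+2d+\theta)}{2(1-\theta)}\qquad\text{and}\qquad\psi(\beta t)\le\frac{\psi''(1)(d+\theta)^2}{2(1-\theta)}.$$

Sum over the eigenvalues, using $\sum d^2\le2\tau/p$ and, by Cauchy–Schwarz, $\sum d\le\sqrt{2\tau n/p}$. □

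The next lemma is the only place where noncommuting matrices need care.

**Lemma 5.2.** *Let $M,E\in\mathbb S^n$ and $\ell>0$ satisfy $M\pm E\succeq\ell I$. Then $(M+E)(M-E)$ has eigenvalues $s_1^2,\dots,s_n^2$ with $s_i\ge\ell$, and*

$$\sum_{i=1}^n\psi(s_i)\le\Psi(M)+\tfrac12\psi''(\ell)\|E\|^2 .$$

*Proof.* The product is similar to $(M+E)^{1/2}(M-E)(M+E)^{1/2}\succeq\ell^2I$, which proves the first claim. Choose an orthonormal basis $u_1,\dots,u_n$ in which the product is triangular. Its diagonal entries are

$$s_i^2=u_i^T(M+E)(M-E)u_i=\|Mu_i\|^2-\|Eu_i\|^2 .$$

Lemma 4.1(iii), applied to each eigenvalue of $M\succeq\ell I$, gives

$$\psi(s_i)I+\frac{\psi'(s_i)}{2s_i}\big(M^2-s_i^2I\big)\preceq\psi(M).$$

Evaluate both quadratic forms at $u_i$ and use (4.3):

$$\psi(s_i)\le u_i^T\psi(M)u_i-\frac{\psi'(s_i)}{2s_i}\|Eu_i\|^2\le u_i^T\psi(M)u_i+\tfrac12\psi''(\ell)\|Eu_i\|^2 .$$

Summing over $i$ completes the proof. □

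The default step size of [13, (5.5)] is

$$\widetilde\alpha=\frac1L,\qquad\text{where}\quad L=p+\frac{pq(p+1)}{q+1}\,\omega^{1+1/r},\quad \omega=1+\frac{4(q+1)\delta}p.\tag{5.2}$$

**Lemma 5.3.** *If $\delta>0$ and $0<\alpha\le\widetilde\alpha$, then the step (3.2) is strictly feasible and*

$$\Psi(V_+)\le\Psi(V)-\alpha\delta^2 .$$

*Proof.* Put $\ell=\omega^{-1/r}\le1$. By (4.2) and $\ell^{-2}\le\ell^{-r-1}=\omega^{1+1/r}$,

$$\psi'(\ell)\le p-\frac{p(\omega+q)}{q+1}=-4\delta,\qquad \psi''\le\psi''(\ell)\le L\ \text{ on }[\ell,\infty).$$

Every eigenvalue $t$ of $V$ has $\psi'(t)\ge-2\delta$. Hence $t>\ell$ and

$$2\delta\le\psi'(t)-\psi'(\ell)\le L(t-\ell).$$

Thus $V\succeq(\ell+2\alpha\delta)I$. By (4.4), both $V+\alpha D_X$ and $V+\alpha D_S$ are $\succeq\ell I$, so the step is strictly feasible. These two matrices equal $M+E$ and $M-E$, where

$$M=V-\tfrac\alpha2\psi'(V),\qquad E=\tfrac\alpha2(D_X-D_S),\qquad\|E\|=\alpha\delta .$$

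Lemma 5.2 and (3.3) give

$$\Psi(V_+)\le\Psi(M)+\tfrac12L\alpha^2\delta^2 .$$

The eigenvalues of $M$ are the numbers $t-\frac\alpha2\psi'(t)$, and they are at least $\ell$. Taylor's formula on $[\ell,\infty)$, summed over the eigenvalues $t$ of $V$, gives

$$\Psi(M)\le\sum_t\Big(\psi(t)-\tfrac\alpha2\psi'(t)^2+\tfrac{L\alpha^2}8\psi'(t)^2\Big)=\Psi(V)-2\alpha\delta^2+\tfrac12L\alpha^2\delta^2 .$$

Combine the last two inequalities and use $L\alpha\le1$. □

### 5.1 Complexity of the algorithm

#### 5.1.1 Inner iteration bound

Put

$$\gamma=\frac{pq+1}{2pq}\in\Big(\frac12,1\Big],\qquad \kappa=34\,q(p+1)(q+1)^{\frac1{pq}} .$$

**Theorem 5.4.** *Let $p,q\ge1$, $\tau\ge1$ and $0<\theta<1$. In each outer iteration of the algorithm of Section 3, the number $K$ of inner iterations satisfies*

$$K\le\kappa\,\min\{\Psi_0,\Psi_1\}^{\gamma}\le26\sqrt2\,pq(p+1)(q+1)^{\frac1{pq}}\,\Psi_0^{\frac{pq+1}{2pq}} .$$

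*Proof.* Consider an inner iteration, and write $\Psi=\Psi(V)$ and $x=\delta\sqrt{2/p}$. By (4.4), $x^2\ge\Psi>1$, so

$$\omega=1+2\sqrt{2/p}\,(q+1)x\le4(q+1)x .$$

We have $1+1/r=2\gamma$ and $p\le\gamma pq(p+1)$. Also $16^\gamma\le16\gamma$, since this holds at both ends of $[\frac12,1]$ and $16^\gamma$ is convex. Therefore

$$L\le p+16^\gamma pq(p+1)(q+1)^{1/r}x^{2\gamma}\le17\gamma\,pq(p+1)(q+1)^{1/r}x^{2\gamma}=\tfrac p2\gamma\kappa x^{2\gamma}.$$

Lemma 5.3 now gives

$$\Psi-\Psi(V_+)\ge\frac{\delta^2}L\ge\frac{x^{2-2\gamma}}{\gamma\kappa}\ge\frac{\Psi^{1-\gamma}}{\gamma\kappa}.$$

By concavity of $z\mapsto z^\gamma$,

$$\Psi(V_+)^\gamma\le\Psi^\gamma-\gamma\Psi^{\gamma-1}\big(\Psi-\Psi(V_+)\big)\le\Psi^\gamma-\frac1\kappa .$$

So each inner iteration lowers the nonnegative quantity $\Psi^\gamma$ by at least $1/\kappa$. By Lemma 5.1, this quantity starts at no more than $\min\{\Psi_0,\Psi_1\}^\gamma$. This proves the first inequality. The second follows from $34<26\sqrt2\,p$. □

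The right-hand bound is that of [13, Theorem 5.11].

#### 5.1.2 Total iteration bound

**Theorem 5.5.** *Under the assumptions of Theorem 5.4, and for $0<\varepsilon<n$, the algorithm stops after at most*

$$\kappa\,\min\{\Psi_0,\Psi_1\}^\gamma\,\Big\lceil\frac1\theta\log\frac n\varepsilon\Big\rceil$$

*inner iterations in total. For $n\ge3$ and $\varepsilon\le n/2$, this gives the following bounds.*

1. *Large updates. If $\theta\in(0,1)$ is fixed, $\tau=O(n)$, $p=1$ and $q=\log n$, the number of iterations is $O(\sqrt n\log n\log\frac n\varepsilon)$.*
2. *Small updates. If $\theta=\Theta(1/\sqrt n)$, $\tau=O(1)$ and $p,q$ are fixed, the number of iterations is $O(\sqrt n\log\frac n\varepsilon)$.*

*Proof.* After $k$ outer iterations, $\mu=(1-\theta)^k\le e^{-k\theta}$. There are thus at most $\lceil\frac1\theta\log\frac n\varepsilon\rceil$ outer iterations, and Theorem 5.4 applies to each.

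In case 1, $(q+1)^{1/q}\le2$ gives $\kappa\le136\log n$. Moreover $\Psi_0=O(n)$ and $n^\gamma=\sqrt{en}$, so $K=O(\sqrt n\log n)$.

In case 2, $\kappa$ and $\Psi_1$ are $O(1)$, so $K=O(1)$, while $1/\theta=O(\sqrt n)$. □

**Remark 5.6.** Both theorems remain valid, with the same proofs, for any step rule that keeps $X,S\succ0$ and lowers $\Psi$ at least as much as $\widetilde\alpha$ does. Exact line search is an example. At termination, Lemma 4.1(i) gives $\|V-I\|\le\sqrt{2\tau/p}$, so the duality gap is

$$X\bullet S=\mu\|V\|^2\le\varepsilon\Big(1+\sqrt{2\tau/(np)}\Big)^2 .$$

This is $O(\varepsilon)$ in both cases of Theorem 5.5.

## 6 Comparison with the Earlier Proof

The algorithm is that of [13], so we report no new numerical tests. The table shows what replaces each part of the earlier analysis. Lemma numbers in the middle column refer to [13].

| Task | Scheme of [1, 4, 12], as used in [13] | Present proof |
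|---|---|---|
| Growth after a $\mu$-update | Inverse function of $\psi$ and an extremal inequality (Lemmas 4.4, 5.1) | Convexity for each eigenvalue, then Cauchy–Schwarz |
| Product of the primal and dual matrices | Matrix exponential convexity (Lemma 5.3) | A tangent line in a Schur basis |
| Second-order term | Second derivative of a trace function (Lemma 5.4) | Scalar Taylor formula |
| Admissible step and decrease | Inverse function of $-\psi'/2$ and an implicitly defined step (Lemmas 4.5, 5.5–5.8) | Bounds on $\psi'$ and $\psi''$ at one point $\ell$ |

In [13], the passage from Lemma 5.10 to Theorem 5.11 omits a factor $2pq/(pq+1)$. Theorem 5.4 shows that the constant stated there is nevertheless valid.

## 7 Conclusion

We have proved the iteration bounds of [13] from Schur's theorem and one-variable calculus, for the same algorithm and the full range of kernel parameters. The explicit constant $26\sqrt2\,p$ is replaced by $34$. The simplification comes from measuring the new iterate against the midpoint $V-\frac\alpha2\psi'(V)$, whose eigenvalues are known explicitly.

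The argument for one step does not depend on the particular formula (4.1). For any kernel function with the first, third and fourth properties in (4.3), it gives the decrease $\alpha\delta^2$ whenever $\psi'(\ell)\le-4\delta<0$ and $0<\alpha\le1/\psi''(\ell)$.

## References

[1] Y.Q. Bai, M. El Ghami and C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM Journal on Optimization* 15 (2004) 101–128.

[2] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[3] E. de Klerk, *Aspects of Semidefinite Programming: Interior Point Algorithms and Selected Applications*, Kluwer Academic Publishers, 2002.

[4] M. El Ghami, Y.Q. Bai and C. Roos, Kernel-function based algorithms for semidefinite optimization, *RAIRO Operations Research* 43 (2009) 189–199.

[5] R.A. Horn and C.R. Johnson, *Matrix Analysis*, 2nd edition, Cambridge University Press, 2013.

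[6] N.K. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica* 4 (1984) 373–395.

[7] Y. Li and T. Terlaky, A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log\frac{Tr(X^0S^0)}{\epsilon})$ iteration complexity, *SIAM Journal on Optimization* 20 (2010) 2853–2875.

[8] R.D.C. Monteiro, Primal-dual path-following algorithms for semidefinite programming, *SIAM Journal on Optimization* 7 (1997) 663–678.

[9] Y.E. Nesterov and A.S. Nemirovski, *Interior Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[10] Y. Nesterov and M.J. Todd, Self-scaled barriers and interior-point methods for convex programming, *Mathematics of Operations Research* 22 (1997) 1–42.

[11] J. Peng, C. Roos and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, 2002.

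[12] G.Q. Wang, Y.Q. Bai and C. Roos, Primal-dual interior-point algorithms for semidefinite optimization based on a simple kernel function, *Journal of Mathematical Modelling and Algorithms* 4 (2005) 409–433.

[13] A. Zerari, D. Benterki and A. Yassine, An efficient parameterized logarithmic kernel function for semidefinite optimization, *Pacific Journal of Optimization* 19 (2023) 1–20.
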